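\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title[The noise coefficient of SDEs driven by Hermite processes]{The noise coefficient of SDEs driven by Hermite processes: optimal rates and a phase transition for its sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
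One trajectory of $\mathrm dY_t=g(Y_t)\d t+f_t\d Z_t$ is observed at $n$ equidistant times in $[0,1]$. Here $Z$ is a Hermite process of known order $q$ and Hurst index $H$, and $f$ is deterministic, piecewise $\beta$-H\"older and bounded away from zero. For all $H$ and $q$, we estimate $|f|$ at the $L^2$-rate $n^{-\beta/(2\beta+1)}$, which cannot be improved even when $g=0$. The sign of $f$ undergoes a phase transition. Let $H'=1-(1-H)/q$ and let $H_*\approx0.9173$ solve $(2H_*-1)\cot(\pi(1-H_*))=\pi$. If $q$ is even or $H'>H_*$, then $f$ can be estimated at the same rate (up to a global sign for odd $q$), and its sign changes at the optimal rate $1/n$. Consistent estimation remains possible at $H'=H_*$. If $q$ is odd and $H'<H_*$, which requires $q\in\{1,3,5\}$, it is impossible even from the whole path. For $q=1$, our estimators of the sign require $g$ to be known.
\end{abstract}

\keywords{Hermite process, Noise intensity, Minimax rate, Identifiability, Phase transition}
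\subjclass[2020]{60G22; 62M09; 62G05; 60G30}
\maketitle

\section{Introduction}

This article asks how much one trajectory reveals about the noise coefficient of a stochastic differential equation (SDE) driven by a Hermite process (HP). These self-similar processes with stationary increments are the limits in the non-central limit theorem \cite{DM}. An HP is specified by its Hurst index $H\in(1/2,1)$ and by the order $q$ of the Wiener chaos that contains it. Orders one and two give fractional Brownian motion and the Rosenblatt process. Throughout,
\[
\gamma:=\frac{2(1-H)}{q},\qquad H':=1-\frac\gamma2 .
\]

Most statistical work on HPs rests on quadratic variations \cite{TV,CTV,CKM}. For $q\geq2$ these converge slowly: an average of $N$ squared increments fluctuates at order $N^{-\gamma}$, and $\gamma<1/2$. Gaussian limits are restored in \cite{AT} and, for the integrated volatility, in \cite{ALT}. These works keep a sparse subset of the increments, so their rates are slower than any power of the sample size.

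Our starting point is the work of \v Coupek and K\v r\'i\v z \cite{CK} on the equation
\begin{equation}\label{eq:sde}
Y_t=Y_0+\int_0^tg(Y_u)\d u+\int_0^tf_u\d Z_u,\qquad t\in[0,1],
\end{equation}
observed at the times $i/n$. For piecewise H\"older $f$, they show that a localized quadratic variation estimates $|f|$ consistently in $L^2$. Two questions remain. The first is how accurately $|f|$ can be estimated. For Brownian noise and smoothness $\beta$ the minimax rate is $n^{-\beta/(2\beta+1)}$ \cite{Hof}, but the slow fluctuations suggest that it might deteriorate with $q$. The second is whether one can estimate $f$ rather than $|f|$. Unlike in the Brownian case, the sign of $f$ affects the law of $Y$.

We answer both questions when $H$ and $q$ are known. For odd $q$, the processes $Z$ and $-Z$ have the same law, so estimation of $f$ is then understood up to one global sign. The function
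\begin{equation}\label{eq:kappa}
\kappa=\kappa(H'):=\frac{2H'-1}{\pi}\cot\big(\pi(1-H')\big)
\end{equation}
increases from $0$ to $\infty$ on $(1/2,1)$ and equals one at $H_*\approx0.9173$. For piecewise $\beta$-H\"older $f$ bounded away from zero, we prove the following.
\begin{itemize}
\item The intensity $|f|$ can be estimated at the Brownian rate $n^{-\beta/(2\beta+1)}$ for every $H$ and $q$.
\item If $q$ is even or $H'>H_*$, then $f$ can be estimated at this rate too, and its sign changes can be located at rate $1/n$. Neither rate can be improved, even when $g=0$.
\item A consistent estimator of $f$ exists if and only if $q$ is even or $H'\geq H_*$.
\end{itemize}
Thus $f$ can be recovered except when $q=1,3,5$ and $H$ lies below approximately $0.917$, $0.752$, $0.587$, respectively. In these cases, essentially different coefficients still give mutually singular laws. Nevertheless, multiplying $f$ by an independent random telegraph signal changes the law of the whole path only to an equivalent one. The obstruction consists of jumps from a value to its negative. If these are excluded, $f$ can be recovered for all $H$ and $q$, even with finitely many zeros of finite order.

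The threshold arises as follows. For odd $q$, the cubic variation of $Y$ reveals a hidden fractional Brownian motion of index $H'$ whose increments are multiplied by $\sign f$. A sign change reverses the correlations between its two sides on all scales, and at resolution $1/m$ it carries relative entropy $\kappa\log m+O(1)$. This competes with the entropy $\log m$ of its unknown position.

Such a competition is familiar from the randomly started signals of Davis and Monroe \cite{DMo,Yas}, from detection on trees \cite{ACHZ,BP}, and from multiplicative chaos \cite{Kah}. Here the signal lies in the covariance and, in contrast to the change points of \cite{Bib}, no local parameter changes. We avoid the customary second moment computation by combining Fano's inequality with a zooming transformation in the spirit of Furstenberg \cite{Fur}. The use of cubes is related to the reproduction property of \cite{CTV} and to the limit theorems for polynomial functionals in \cite{GNNS}. The rate for $|f|$ comes from Richardson extrapolation of quadratic variations. Its optimality follows from a total variation bound, proved by a Malliavin-type integration by parts whose constants do not depend on the number of observations. For non-degeneracy of finite-dimensional distributions of HPs, see \cite{Mol}.

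The estimators do not use $g$, except that those of the sign do when $q=1$. We do not treat adaptation to unknown $H$, $q$ or $\beta$, and we do not determine the rate for $f$ when $q$ is odd and $H'=H_*$.

\subsection*{Organization of the article}
Section \ref{sec:pre} fixes the model. Section \ref{sec:var} treats variations of the Wiener integral and recovers the hidden Gaussian process. Section \ref{sec:gauss} establishes the threshold for that process. Section \ref{sec:sde} contains the main results: the rate for $|f|$ (Theorem \ref{thm:abs}), impossibility and consistency for $f$ (Theorems \ref{thm:no} and \ref{thm:yes}), and the rates for $f$ and its sign changes (Theorem \ref{thm:rate}). The entropy computation and the total variation bound are in Appendices \ref{app:ent} and \ref{app:tv}.

\subsection*{Conventions}
\begin{itemize}
\item The increment of a function $x$ over $I=[u,t]$ is $x_{u,t}$ or $x(I)$.
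\item The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and a generic constant $c>0$, may depend on fixed parameters such as $H,q,\beta,K$. They do not depend on the sample size or on $f$ within its class.
\item We write $\|\cdot\|_2$ for the $L^2$-norm in time and $|\cdot|$ for the Euclidean norm.
\item ``$X_n=O_\P(r_n)$ uniformly'' means that $\lim_{R\to\infty}\limsup_n\sup_f\P(|X_n|>Rr_n)=0$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{Hermite processes and their Wiener integrals}
Let $I_j$ be the multiple integral of order $j$ with respect to a two-sided Wiener process $W$. Put $k_u(x):=c_\gamma(u-x)_+^{-(1+\gamma)/2}$, with $c_\gamma>0$ such that $\int k_uk_v\d x=|u-v|^{-\gamma}$. For bounded $\varphi$ of compact support, let
\[
\int\varphi\d Z:=c_{H,q}\,I_q\Big(\int\varphi(u)k_u^{\otimes q}\d u\Big),\qquad \xi(\varphi):=I_1\Big(\int\varphi(u)k_u\d u\Big),
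\]
where $c_{H,q}:=(H(2H-1)/q!)^{1/2}$. Then $Z_t:=\int_0^t\mathrm dZ$ is the HP with $\E Z_1^2=1$, and $B_t:=\xi(\one_{[0,t]})$ is a multiple of fractional Brownian motion with index $H'$. The definition of $\xi(\varphi)$ extends to all $\varphi$ with $\iint|\varphi(u)\varphi(v)||u-v|^{-\gamma}\d u\d v<\infty$. For a step function $s$ with values $\pm1$, we write $B^s_t:=\xi(s\one_{[0,t]})$.

For a path $x$ and $I=[a,a+\ell]$, let $x^I_t:=\ell^{-H'}x_{a,a+\ell t}$. The pair $(\ell^{-H}Z_{a,a+\ell\,\cdot},B^I)$ has the law of $(Z,B)$. We call this property \emph{scaling}. If $\varphi$ is supported in an interval of length $R$ and $0\le\alpha<1$, then
\begin{equation}\label{eq:schur}
\iint|\varphi(u)\varphi(v)||u-v|^{-\alpha}\d u\d v\lesssim R^{1-\alpha}\|\varphi\|_2^2 .
\end{equation}

We use two standard facts from \cite{Nua}. First, all $L^p(\Omega)$-norms, $1\le p<\infty$, are equivalent on a finite sum of chaoses. Second, by the product formula, the component of $(\int\varphi\d Z)^p$, $p\in\{2,3\}$, in the $j$th chaos is a linear combination of the variables
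\begin{equation}\label{eq:prod}
I_j\Big(\int_{\R^p}\prod_a\varphi(u_a)\prod_{a<b}|u_a-u_b|^{-\gamma n_{ab}}\;k_{u_1}^{\otimes j_1}\otimes\dots\otimes k_{u_p}^{\otimes j_p}\d u\Big).
\end{equation}
Here $j_a$ and $n_{ab}=n_{ba}$ range over the non-negative integers with $j_a+\sum_{b\neq a}n_{ab}=q$ and $\sum_aj_a=j$. The coefficients are positive and independent of $\varphi$. In particular, $j$ has the parity of $pq$. The singular weight is locally integrable, because each exponent $\gamma n_{ab}$ is below $1$ and their sum is below $3/2$.

\subsection{The equation and the classes of coefficients}
In \eqref{eq:sde}, let $Y_0\in\R$ and let $g$ be locally Lipschitz. We assume that $y=Y_0+\int_0^\cdot g(y_u)\d u+x$ has a solution on $[0,1]$ for every continuous $x$. This holds under linear growth or under the Lyapunov condition of \cite{CK}. The solution is then unique and continuous in $x$. By Kolmogorov's criterion, the $C^{1/2}$-norm of $\int_0^\cdot f\d Z$ is bounded in probability, uniformly over $|f|\le K$. Since balls of $C^{1/2}$ are compact in $C[0,1]$, it follows that
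\begin{equation}\label{eq:drift}
\|g(Y)\|_{C^{1/2}}=O_\P(1)\quad\text{uniformly over }|f|\le K .
\end{equation}

Let $K\geq3$ be an integer and $\beta>0$. We consider right-continuous functions $f$ with $|f|\le K$ for which some set $\cT\supseteq\{0,1\}$ divides $[0,1]$ into at most $K$ open intervals, called pieces, in one of two ways.
\begin{itemize}
\item $f\in\cG_{\beta,K}$ if every piece has length at least $1/K$, and on every piece $\|f\|_{C^\beta}\le K$ and $|f|\geq1/K$.
\item $f\in\cF_K$ if, on every piece, $|f_t-f_u|\le K|t-u|^{1/K}$ and $|f_t|\geq\dist(t,\cT)^K/K$.
\end{itemize}
Put $\cF:=\bigcup_K\cF_K$. Each $\cG_{\beta,K}$ lies in some $\cF_{K'}$. For $f\in\cF$, the function $s:=\sign f$ is constant on each piece, and $S(f)\subset\cT\cap(0,1)$ denotes its set of sign changes. A sign change $\tau$ is \emph{silent} if $f_{\tau+}=-f_{\tau-}\neq0$. Our loss is
\[
d(\hat f,f):=\|\hat f-f\|_2\quad(q\text{ even}),\qquad d(\hat f,f):=\min_\pm\|\hat f\pm f\|_2\quad(q\text{ odd}).
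\]

Let $y_i:=n^HY_{i/n,(i+1)/n}$ if $q\geq2$, and $y_i:=n^H(Y_{i/n,(i+1)/n}-g(Y_{i/n})/n)$ if $q=1$. By \eqref{eq:drift}, the drift contributes $O_\P(n^{-q\gamma/2})$ and $O_\P(n^{-(1+\gamma)/2})$, respectively, uniformly in $i$. Hence, with $N=n$,
\begin{equation}\label{eq:data}
y_i=N^H\int_{i/N}^{(i+1)/N}f\d Z+e_i,\qquad|e_i|\le AN^{-\gamma},\qquad0\le i<N,
\end{equation}
outside an event whose probability tends to zero as $A\to\infty$, uniformly in $n$ and $f$. Our statements about estimators hold in probability. We may therefore set $e_i=0$ on that event and assume \eqref{eq:data} with a fixed constant $A$.

\section{Variations of the integral with respect to Hermite processes}\label{sec:var}

\subsection{An extrapolated quadratic variation}
Let $w_0,\dots,w_q$ solve the Vandermonde system
\begin{equation}\label{eq:weights}
\sum_{k=0}^qw_k2^{k(2H+j\gamma)}=\frac{\one_{\{j=0\}}}{4-4^H},\qquad j=0,\dots,q,
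\end{equation}
and put
\[
\Psi_i(x):=\sum_{k=0}^qw_k\,(x_{i+2^{k+1}}-2x_{i+2^k}+x_i)^2 .
\]
These weights remove the long memory of the squared increments.

\begin{proposition}\label{prop:extra}
The stationary sequence $\Psi_i(Z)$ has mean one and absolutely summable covariances.
\end{proposition}

\begin{proof}
We have $Z_{2\ell}-2Z_\ell=\int\varphi(u/\ell)\d Z_u$ with $\varphi=\one_{[1,2)}-\one_{[0,1)}$. Its variance is $(4-4^H)\ell^{2H}$, which gives the mean. By \eqref{eq:prod}, the component of its square in the chaos of order $2j$ is $I_{2j}(\int k_u^{\otimes j}\otimes k_v^{\otimes j}\d\nu_{j,\ell})$, where
\[
\mathrm d\nu_{j,\ell}=c_j\,\varphi(u/\ell)\varphi(v/\ell)|u-v|^{-(q-j)\gamma}\d u\d v .
\]
The total mass of $\nu_{j,\ell}$ is a constant multiple of $\ell^{2H+j\gamma}$. By \eqref{eq:weights}, the compactly supported signed measure $\nu_j:=\sum_kw_k\nu_{j,2^k}$ has mass zero for $1\le j\le q$.

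The covariance of the components of order $2j$ of $\Psi_0(Z)$ and $\Psi_i(Z)$ is a finite sum of integrals against $\nu_j\otimes\nu_j$. Each integrand is a product of $2j$ factors of the form $|i+u'-u|^{-\gamma}$, so it equals $i^{-2j\gamma}(1+O(1/i))$ as $i\to\infty$. The leading term integrates to zero, and the covariance is $O(i^{-1-2\gamma})$.
\end{proof}

\subsection{Quadratic and cubic variation}
For data of the form \eqref{eq:data}, put $V^{(p)}_t:=N^{-1}\sum_{i<\lfloor Nt\rfloor}y_i^p$.

\begin{proposition}\label{prop:cubic}
There is $\mu=\mu(H,q)>0$ such that, uniformly in $t\in[0,1]$ and $f\in\cF_K$, the following variables have $L^2(\Omega)$-norm $O(N^{-c})$:
\[
V^{(2)}_t-\int_0^tf^2,\qquad V^{(3)}_t-\mu\int_0^tf^3\quad(q\text{ even}),\qquad N^{\gamma/2}V^{(3)}_t-\mu\,\xi(f^3\one_{[0,t]})\quad(q\text{ odd}).
\]
\end{proposition}

\begin{proof}
The errors $e_i$ change $V^{(p)}_t$ by $O(N^{-\gamma})$ in $L^2(\Omega)$. We may thus assume that they vanish, and also that $Nt$ is an integer. By scaling, we regard $f$ as a function on $[0,N]$ and take $y_i=\int_{J_i}f\d Z$ with $J_i=[i,i+1)$. The oscillations $o_i$ of $f$ on the $J_i$ are bounded, and $\sum_io_i\lesssim N^{1-c}$.

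By \eqref{eq:prod}, the components of order $j\ge1$ of $y_i^p$ and $y_{i'}^p$ have covariance $O((1+|i-i'|)^{-j\gamma})$. The sum of these components over $i<Nt$ therefore has variance
\begin{equation}\label{eq:var}
O\big(N^{2-\min(j\gamma,1)}\log N\big).
\end{equation}
Moreover, $\E y_i^p=\E Z_1^p\int_{J_i}f^p+O(o_i)$. This proves the first two claims with $\mu=\E Z_1^3$, which is positive for even $q$ by \eqref{eq:prod}.

Let $q$ be odd and $p=3$. We must show that $\sum_{i<Nt}y_i^3-\mu\xi(f^3\one_{[0,Nt]})$ has second moment $O(N^{2-\gamma-c})$. Only odd $j$ occur, and \eqref{eq:var} settles $j\geq3$. The component of order one of $y_i^3$ is $\xi(\varphi_i)$, where $\varphi_i$ is supported in $J_i$ and $\|\varphi_i\|_{L^1}\lesssim1$. Its mass $m_i:=\int\varphi_i$ equals $\mu f_u^3+O(o_i)$ for $u\in J_i$, where $\mu$ is the mass for $f=1$. We have $\mu>0$, since \eqref{eq:prod} contains the term with $n_{12}=n_{13}=(q-1)/2$ and $n_{23}=(q+1)/2$.

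The functions $\varphi_i-m_i\one_{J_i}$ have mass zero. As in the preceding proof, the variables $\xi(\varphi_i-m_i\one_{J_i})$ have covariances $O((1+|i-i'|)^{-1-\gamma})$, so their sum has variance $O(N)$. Finally, by \eqref{eq:schur}, the variance of $\xi(\sum_{i<Nt}(m_i-\mu f^3)\one_{J_i})$ is $O(N^{1-\gamma}\sum_io_i^2)=O(N^{2-\gamma-c})$.
\end{proof}

\subsection{Recovery of the hidden Gaussian process}
Put
\[
b:=\big\lceil\exp((\log N)^{1/2})\big\rceil,\qquad\varepsilon:=\exp(-(\log N)^{1/4}).
\]
Divide $[0,1)$ into $b$ equal half-open blocks $T_l$, and set
\[
a_l:=\Big(b\int_{T_l}f^2\Big)^{3/2},\qquad\hat a_l:=\big(bV^{(2)}(T_l)\big)^{3/2}.
\]
Since $b=N^{o(1)}$, Proposition \ref{prop:cubic} gives
\begin{equation}\label{eq:al}
\max_l|\hat a_l-a_l|=O_\P(N^{-c}).
\end{equation}
For odd $q$, define the observable process
\[
U_t:=\sum_l\frac{N^{\gamma/2}\,V^{(3)}(T_l\cap[0,t])}{\mu\,(\hat a_l+\varepsilon)} .
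\]

\begin{proposition}\label{prop:rec}
Let $q$ be odd, $f\in\cF_K$ and $s=\sign f$. Then $\sup_t\E|U_t-B^s_t|\lesssim\varepsilon^c$.
\end{proposition}

\begin{proof}
Let $\tilde s:=f^3/(a_l+\varepsilon)$ on $T_l$. On $[0,\infty)$, the function $z\mapsto(z^{3/2}+\varepsilon)^{-1}$ and its derivative are $O(\varepsilon^{-2})$. Proposition \ref{prop:cubic} and the Cauchy--Schwarz inequality give
\[
\E|U_t-\xi(\tilde s\one_{[0,t]})|\lesssim b^2\varepsilon^{-2}N^{-c}\lesssim\varepsilon .
\]
On a block that does not meet $\cT$, we have $||f|^3-a_l|\lesssim b^{-1/K}\lesssim\varepsilon$, and hence
\[
|\tilde s_u-s_u|\lesssim\frac{\varepsilon}{|f_u|^3+\varepsilon}\lesssim\frac{\varepsilon}{\dist(u,\cT)^{3K}+\varepsilon}.
\]
The other blocks have total length $O(1/b)$, and $|\tilde s|\lesssim1/\varepsilon$ there. Thus $\|\tilde s-s\|_2^2\lesssim\varepsilon^{1/(3K)}$, and \eqref{eq:schur} completes the proof.
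\end{proof}

\section{Sign changes of fractional Gaussian noise}\label{sec:gauss}

\subsection{A test at a given time}
Let $m\geq2$, $M\geq2m$ and $m\le j\le M-m$ be integers. For a path $x$, put
\[
z_i:=M^{H'}x_{(j+i)/M,(j+i+1)/M},\qquad i\in\{-m,\dots,-2\}\cup\{1,\dots,m-1\}.
\]
Let $\Gamma$ be the covariance matrix of $z$ when $x=B$, and define
\[
\Lambda_j(x):=2\sum_{i<0<i'}(\Gamma^{-1})_{ii'}z_iz_{i'} .
\]
This is the log-likelihood ratio, against $\mathcal N(0,\Gamma)$, of the law obtained by reversing the signs of the coordinates with $i>0$. Recall $\kappa$ from \eqref{eq:kappa}.

\begin{lemma}\label{lem:test}
Let $s$ be a step function with values $\pm1$, and let $\Lambda=\Lambda_j(B^s)$.
\begin{enumerate}
\item[(a)] If $s$ has no sign change within distance $m/M$ of $j/M$, then $\P(\Lambda>t)\le e^{-t}$ for all $t$.
\item[(b)] Suppose that it has exactly one there, at distance at most $1/M$ from $j/M$. Then the law of $\Lambda$ depends only on $m$. For each $\eta>0$ we have $\P(\Lambda\le(\kappa-\eta)\log m)\lesssim m^{-c}$. Moreover, $\P(\Lambda>\kappa\log m+(\log m)^{1/4})\to1/2$ as $m\to\infty$.
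\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), $\E e^\Lambda=1$. In case (b), simultaneous diagonalization of the two covariance matrices gives
\[
\Lambda=D+\tfrac12\sum_i(\lambda_i-1)(G_i^2-1),\qquad D=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i),
\]
with independent standard normal $G_i$. By Lemma \ref{lem:ent}, the $\lambda_i$ stay in a compact subset of $(0,\infty)$ and $D=\kappa\log m+O(1)$. Hence $\sum_i(\lambda_i-1)^2\asymp\log m$ for large $m$. For small $u>0$ we obtain $\log\E e^{-u(\Lambda-D)}\lesssim u^2\log m$, and Markov's inequality gives the tail bound. Lyapunov's central limit theorem gives the limit $1/2$.
\end{proof}

\subsection{A sign change at an unknown time}
On $C[0,1]$, let $P$ be the law of $B$, and let $P_\tau$ be the law of $B^s$ for $s=\sign(\tau-\cdot)$. Put $Q:=\int_0^1P_\tau\d\tau$.

\begin{theorem}\label{thm:gauss}
The laws $Q$ and $P$ are equivalent if $\kappa<1$ and mutually singular if $\kappa\geq1$.
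\end{theorem}

\begin{proof}
Equip $[0,1)\times C[0,1]$ with the probability measure $\mathrm d\tau\,P_\tau(\mathrm dx)$. Let $d_1,d_2,\dots$ be the binary digits of $\tau$, and let $J_k$ be the dyadic interval of length $2^{-k}$ that contains $\tau$. Under $P_\tau$, the path $x^{[a,a+\ell]}$ has law $P_{(\tau-a)/\ell}$ if $\tau\in[a,a+\ell]$, and law $P$ otherwise. Consequently, the map
\[
\Theta(\tau,x):=(2\tau\bmod1,\;x^{J_1})
\]
preserves the measure.

\textit{Step 1: $\Theta$ is mixing.} It suffices to consider functions $F,G$ of the form $\exp(2\pi\mathrm ip\tau+\mathrm i\sum_j\alpha_jx_{t_j})$ with $p\in\mathbb Z$, since these span a dense subspace of $L^2$. Given $\tau$, the variables $x_t$ and $x^{J_k}_{t'}$ are jointly Gaussian. Their covariance is bounded in absolute value by
\[
2^{kH'}\int_{J_k}\int_0^1|u-v|^{-\gamma}\d u\d v\lesssim2^{-k\gamma/2}.
\]
Writing $\bar F,\bar G$ for the conditional means given $\tau$, we get
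\[
\E[F\cdot G\circ\Theta^k]=\int_0^1\bar F(\tau)\,\bar G(2^k\tau\bmod1)\d\tau+o(1).
\]
This tends to $\E F\,\E G$, because the doubling map is mixing.

\textit{Step 2: either $Q\ll P$ or $Q\perp P$.} Choose a $P$-null Borel set $\mathcal A$ outside which $Q$ is absolutely continuous. Let $\mathcal A'$ consist of the paths $x$ for which one of $x$, $x^{[0,1/2]}$, $x^{[1/2,1]}$ lies in $\mathcal A$. It is $P$-null, so $Q(\mathcal A')=Q(\mathcal A)$. The event $\{x\in\mathcal A\}$ and its preimage under $\Theta$ both lie in $\{x\in\mathcal A'\}$, and all three events have the same probability. Thus $\{x\in\mathcal A\}$ is invariant modulo null sets, and $Q(\mathcal A)\in\{0,1\}$ by Step 1.

\textit{Step 3: if $Q\perp P$, then $\kappa\geq1$.} In this case $d_1=\one_{\mathcal A}(x^{[1/2,1]})$ almost surely, so $d_1$ is a function of $x$. Fix $\eta\in(0,1/2)$. By martingale convergence, there are $l$ and a function $\chi$ of the values of $x$ on the grid of mesh $2^{-l}$ such that $\chi(x)\neq d_1$ with probability at most $\eta$. By invariance, $\chi(x^{J_j})\neq d_{j+1}$ with probability at most $\eta$ for every $j$.

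Let $X$ be the vector of increments of $x$ on the grid of mesh $2^{-k-l}$. For $j<k$, the prediction $\chi(x^{J_j})$ is a function of $X,d_1,\dots,d_j$. By Fano's inequality, the conditional entropy of $d_{j+1}$ given these variables is at most $\mathfrak h(\eta):=-\eta\log\eta-(1-\eta)\log(1-\eta)$. The chain rule now bounds the mutual information from below:
\[
\mathcal I(\tau;X)\geq k\,(\log2-\mathfrak h(\eta)).
\]
On the other hand, $\mathcal I(\tau;X)$ is at most the average over $\tau$ of the relative entropy of the law of $X$ under $P_\tau$ with respect to its law under $P$. Discarding coordinates cannot increase relative entropy, so Lemma \ref{lem:ent} and scaling give
\[
\mathcal I(\tau;X)\le\kappa\,(k+l)\log2+O(1).
\]
Letting $k\to\infty$ and then $\eta\to0$ yields $\kappa\geq1$.

\textit{Step 4: the case $\kappa<1$.} Steps 2 and 3 give $Q\ll P$. By Lemma \ref{lem:ent}(i), all $P_\tau$ have the same Cameron--Martin space as $P$. Hence $Q$ is equivalent to each of its translates by this space, and the set $\{\mathrm dQ/\mathrm dP>0\}$ is invariant under these translations modulo $P$-null sets. Such a set has $P$-measure zero or one \cite[Section 2.5]{Bog}. Therefore $P\ll Q$.

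\textit{Step 5: the case $\kappa\geq1$.} Take $M=4m$ and consider the event $\{\max_j\Lambda_j>\log m+(\log m)^{1/4}\}$. By Lemma \ref{lem:test}(a), its $P$-probability tends to zero. By Lemma \ref{lem:test}(b), its $P_\tau$-probability is at least $1/2-o(1)$, uniformly in $\tau\in[1/4,3/4]$. Thus $Q\ll P$ fails, and Step 2 gives $Q\perp P$.
\end{proof}

\section{Estimation for SDEs with Hermite noise}\label{sec:sde}

An estimator is a measurable function of $(Y_{i/n})_{0\le i\le n}$ unless stated otherwise. It may depend on $H$ and $q$, and in statements about $\cG_{\beta,K}$ also on $\beta$ and $K$. Put $r_n:=n^{-\beta/(2\beta+1)}$.

\subsection{Estimation of the noise intensity}

\begin{theorem}\label{thm:abs}
Let $H\in(1/2,1)$, $q\geq1$ and $\beta>0$. There are estimators $\hat\sigma_n$, not depending on $g$, such that
\[
\big\|\hat\sigma_n-|f|\big\|_2=O_\P(r_n)\quad\text{uniformly over }\cG_{\beta,K}.
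\]
If $g=0$, there is $c>0$ such that $\sup_{f\in\cG_{\beta,K}}\P(\|\hat\sigma-|f|\|_2\geq cr_n)\geq1/7$ for all $n$ and all estimators $\hat\sigma$.
\end{theorem}

\begin{proof}
Let $L:=\lceil n^{1/(2\beta+1)}\rceil$.

\textit{Step 1: a regression model.} Put $X_i:=\Psi_i(n^HY_{\cdot/n})$ for $0\le i\le n-2^{q+1}$, and $X_i:=0$ for the other $i<n$. Write
\[
X_i=f_{i/n}^2+\zeta_i+R_i,\qquad\zeta_i:=f_{i/n}^2\big(\Psi_i(n^HZ_{\cdot/n})-1\big).
\]
By \eqref{eq:drift}, the drift changes the normalized second differences by $O_\P(n^{H-3/2})$, uniformly in $i$. Freezing $f$ at $i/n$ changes them by $O(n^{-\min(\beta,1)})$ in $L^4(\Omega)$, except at boundedly many indices, where the change is $O(1)$. Hence $|R|=O_\P(\sqrt n\,r_n)$. By Proposition \ref{prop:extra}, $\zeta$ is centred and its covariance matrix has bounded operator norm.

\textit{Step 2: least squares.} Divide the indices into $L$ intervals of length at most $\lceil n/L\rceil$. Let $\mathcal M_p\subset\R^n$ consist of the vectors that are polynomials in $i$ of degree below $\beta$ on every interval of some refinement by at most $p$ further cuts. This set is a finite union of subspaces. Let $\hat v$ be a point of $\mathcal M_K$ nearest to $X$, and choose $v^*\in\mathcal M_K$ with $\max_i|v^*_i-f_{i/n}^2|\lesssim L^{-\beta}$. We have $|\hat v-v^*|^2\le2\langle X-v^*,\hat v-v^*\rangle$ and $\hat v-v^*\in\mathcal M_{2K}$. Therefore
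\[
|\hat v-v^*|\le2\max_\Pi|\Pi\zeta|+2|R|+O(\sqrt n\,L^{-\beta}),
\]
where $\Pi$ runs over the orthogonal projections onto the subspaces that form $\mathcal M_{2K}$.

For an interval $I$ of indices, let $\Pi_I$ project onto the polynomials of degree below $\beta$ on $I$. Then $\E|\Pi_I\zeta|^2\lesssim1$. Since $\zeta$ lies in a fixed finite sum of chaoses, every moment of $|\Pi_I\zeta|$ is bounded. There are at most $n^2$ intervals, so $\E\max_I|\Pi_I\zeta|^2\lesssim n^\eta$ for each $\eta>0$. A refinement by $2K$ cuts consists of original intervals and at most $4K$ others. It follows that $\E\max_\Pi|\Pi\zeta|^2\lesssim L$, and $|\hat v-v^*|=O_\P(\sqrt n\,r_n)$.

Set $\hat\sigma_n:=\max(\hat v_i,0)^{1/2}$ on $[i/n,(i+1)/n)$. There $|\hat\sigma_n-|f||\le K|\hat v_i-f^2|$, which proves the upper bound.

\textit{Step 3: the lower bound.} Fix a smooth non-zero $\varphi\geq0$ supported in $(0,1)$. For $\omega\in\{0,1\}^L$, put
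\[
f^\omega:=1+\delta L^{-\beta}\sum_{j<L}\omega_j\varphi(L\cdot-j).
\]
For small fixed $\delta$, these functions belong to $\cG_{\beta,K}$. Changing one coordinate of $\omega$ changes $f^\omega$ by $O(\delta n^{-1/2})$ in $L^2$. By Lemma \ref{lem:tv}, we may assume that it changes the law of the data by at most $1/2$ in total variation. Assouad's lemma \cite[Theorem 2.12]{Tsy} then states that every estimator $\hat\omega$ has expected Hamming error at least $L/4$ for some $\omega$. This error is thus at least $L/8$ with probability at least $1/7$. Choose $\hat\omega$ so that $f^{\hat\omega}$ is nearest to $\hat\sigma$. On the event just described, $2\|\hat\sigma-f^\omega\|_2\geq\|f^{\hat\omega}-f^\omega\|_2\gtrsim L^{-\beta}\asymp r_n$.
\end{proof}

\subsection{The threshold for estimation of the sign}

\begin{theorem}\label{thm:no}
Let $q$ be odd, $H'<H_*$ and $f\in\cF$. Let $\tau_1,\tau_2,\dots$ be uniform on $[0,1]$ and let $\nu$ be a random non-negative integer, all independent of each other and of $W$. Put $s_t:=(-1)^{\#\{j\le\nu:\,\tau_j\le t\}}$. Then the solutions of \eqref{eq:sde} with coefficients $f$ and $sf$ have equivalent laws on $C[0,1]$.

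In particular, no estimators $\hat f_n$, even based on the whole path and on $g$, satisfy $d(\hat f_n,f)\to0$ in probability for every $f\in\cG_{\beta,K}$.
\end{theorem}

\begin{proof}
Consider the Markov kernel that replaces a path $x$ by $2x_{\cdot\wedge\tau}-x$, with $\tau$ uniform. It preserves equivalence of measures and maps $P$ to $Q$. By Theorem \ref{thm:gauss} and induction, all its iterates map $P$ to laws equivalent to $P$. Hence $B^s$ and $B$ have equivalent laws.

We next express both solutions through one function of these paths. Let $p_q$ be the monic Hermite polynomial of degree $q$ for the variance $\E B_1^2$. Following \cite{NNT}, put
\[
\Phi_N(x)_t:=c_{H,q}N^{-H}\sum_{i<\lfloor Nt\rfloor}f_{i/N}\,p_q\big(N^{H'}x_{i/N,(i+1)/N}\big).
\]
Let $\bar k_u$ be the average of $k_v$ over the grid cell that contains $u$. Then
\[
\Phi_N(B)_t=c_{H,q}\,I_q\Big(\int_0^{\lfloor Nt\rfloor/N}f_{\lfloor Nu\rfloor/N}\,\bar k_u^{\otimes q}\d u\Big).
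\]
Both $\int\bar k_u\bar k_v\d x$ and $\int\bar k_uk_v\d x$ are $O(|u-v|^{-\gamma})$ and tend to $|u-v|^{-\gamma}$. Since $q\gamma<1$, dominated convergence gives $\Phi_N(B)_t\to\int_0^tf\d Z$ in $L^2(\Omega)$.

The polynomial $p_q$ is odd. Replacing $B$ by $B^s$ therefore amounts to replacing $f$ by $sf$, apart from at most $\nu$ terms of size $O_\P(N^{-H})$. Thus $\Phi_N(B^s)_t\to\int_0^tsf\d Z$ in probability. Along one subsequence, both limits hold almost surely for all rational $t$. The two integrals, and hence the two solutions, are the same Borel function of $B$ and of $B^s$, respectively. Their laws are therefore equivalent.

Suppose that $\hat f_n$ is consistent on $\cG_{\beta,K}$. Consider the coefficient $\sign(\tau-\cdot)$ with $\tau$ uniform on $[1/3,2/3]$. The law of $Y$ is absolutely continuous with respect to its law for $f=1$, so $d(\hat f_n,1)\to0$ in probability. By dominated convergence in $\tau$, also $d(\hat f_n,\sign(\tau-\cdot))\to0$ in probability. These two limits are incompatible.
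\end{proof}

For the positive results with odd $q$, we apply the tests of Section \ref{sec:gauss} to $U$. Fix $\eta\in(0,1/2]$ and let
\begin{equation}\label{eq:mM}
m:=\big\lceil\exp((\log N)^{1/8})\big\rceil,\qquad M:=\lceil m^{1+\eta}\rceil .
\end{equation}
Let $z$ and $\hat z$ be the vectors of all $M$ normalized increments of $B^s$ and of $U$. We have $\E|z|^2\lesssim M$, and $\E|\hat z-z|\lesssim M^2\varepsilon^c\lesssim M^{-3}$ by Proposition \ref{prop:rec}. Hence $|z|\le M$ and $|\hat z-z|\le M^{-2}$ with probability $1-O(1/M)$. Since $\Gamma^{-1}$ has bounded operator norm by Lemma \ref{lem:ent}(ii),
\begin{equation}\label{eq:transfer}
\P\Big(\max_j|\Lambda_j(U)-\Lambda_j(B^s)|>1\Big)\lesssim\frac1M\qquad\text{uniformly over }\cF_K .
\end{equation}

\begin{theorem}\label{thm:yes}
Assume that $g$ is known if $q=1$.
\begin{enumerate}
\item[(i)] If $q$ is even or $H'\geq H_*$, there are estimators with $d(\hat f_n,f)\to0$ in probability for every $f\in\cF$.
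\item[(ii)] For all $H$ and $q$, there are estimators with this property for every $f\in\cF$ without silent sign changes. This includes every continuous $f\in\cF$.
\item[(iii)] For all $H$ and $q$, coefficients $f,\tilde f\in\cF$ with $d(\tilde f,f)>0$ give mutually singular laws of $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $N=n$. For even $q$, the estimator equal to $(bV^{(3)}(T_l)/\mu)^{1/3}$ on $T_l$ is consistent by Proposition \ref{prop:cubic}, and all three claims follow. Let $q$ be odd. By \eqref{eq:al}, the function equal to $\hat a_l^{1/3}$ on $T_l$ estimates $|f|$ consistently. It remains to estimate $s=\sign f$ up to a global sign.

\textit{Proof of (i).} By Theorem \ref{thm:gauss}, $Q\perp P$. For each $k\ge2$ we can therefore choose a Lipschitz function $\psi_k$ of finitely many values of the path, with $0\le\psi_k\le1$ and
\[
\int\psi_k\d P+\int(1-\psi_k)\d Q\le k^{-2}.
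\]
Define
\[
\nu_k(x,t):=k\int_0^{\min(t,1-1/k)}\psi_k\big(x^{[a,a+1/k]}\big)\d a .
\]
Fix $t\in(0,1)\setminus\cT$, take $x=B^s$, and let $k$ be large. The window $[a,a+1/k]$ contains a sign change exactly when $a$ lies in one of the disjoint intervals $[\tau-1/k,\tau]$, with $\tau\in S(f)$ and $\tau<t$. On such an interval, the rescaled path has law $P_{k(\tau-a)}$. The interval thus contributes one, up to an error of at most $k^{-2}$ in $L^1(\Omega)$. The remaining $a$ contribute at most $1/k$ in mean. Hence
\[
\nu_k(B^s,t)\longrightarrow\#\big(S(f)\cap[0,t]\big)\quad\text{in }L^1(\Omega).
\]
Replacing $B^s$ by $U$ costs at most $C_k\sup_u\E|U_u-B^s_u|$, where $C_k$ does not depend on $f$. Choose $k_n\to\infty$ so slowly that $C_{k_n}\le\log n$ eventually. By Proposition \ref{prop:rec}, $\cos(\pi\nu_{k_n}(U,t))\to s_ts_{0+}$ in probability. Bounded convergence gives convergence in $L^2(0,1)$, in probability.

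\textit{Proof of (ii).} Use \eqref{eq:mM} with $\eta=1/2$. Let $\cT_0$ consist of the points of $\cT\cap(0,1)$ at which the one-sided limits of $|f|$ differ or both vanish. By assumption, $S(f)\subseteq\cT_0$. Mark an interior block $T_l$ if $\hat a_l<\varepsilon$ or $|\hat a_{l+1}-\hat a_{l-1}|>\varepsilon$.

Between consecutive points of $\cT_0\cup\{0,1\}$, the function $|f|$ is H\"older continuous and bounded below by a multiple of a power of the distance to this set. We also have \eqref{eq:al} and $b^{-1/K}=o(\varepsilon)$. Consequently, with probability tending to one, every block that contains a point of $\cT_0$ is marked, and every marked block lies within $O(\varepsilon^c)=o(1/M)$ of $\cT_0\cup\{0,1\}$.

Raise an alarm at $j/M$, $m\le j\le M-m$, if this point is within $1/M$ of a marked block and $\Lambda_j(U)>(\kappa/2)\log m$. On the event above, only the boundedly many grid points within $2/M$ of $\cT_0$ can be tested. The grid point nearest to each point of $\cT_0$ is tested. By Lemma \ref{lem:test} and \eqref{eq:transfer}, with probability tending to one there is an alarm near $\tau\in\cT_0$ exactly when $\tau\in S(f)$. Group the alarms at mutual distance at most $4/M$, and place one sign change in each group. This estimates $\pm s$ consistently.

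\textit{Proof of (iii).} If $|f|\neq|\tilde f|$, the estimator of the intensity separates the two laws. Otherwise some $\tau$ is a sign change of exactly one of $f$ and $\tilde f$. The test from (ii), applied at the grid point nearest to $\tau$, then has both error probabilities tending to zero.
\end{proof}

\subsection{Optimal rates for the coefficient and its sign changes}

\begin{theorem}\label{thm:rate}
Let $q$ be even or $H'>H_*$, and assume that $g$ is known if $q=1$. There are estimators $\hat S_n$ and $\hat f_n$ such that, uniformly over $f\in\cG_{\beta,K}$,
\[
\P\big(\#\hat S_n=\#S(f)\big)\to1,\qquad\max_{\tau\in S(f)}\dist(\tau,\hat S_n)=O_\P(1/n),\qquad d(\hat f_n,f)=O_\P(r_n).
\]
If $g=0$, neither rate can be replaced by one of smaller order.
\end{theorem}

\begin{proof}
\textit{Step 1: one scan.} Consider data \eqref{eq:data} with $N$ large, $f\in\cF_{K'}$ and $|f|\geq1/K$. Use \eqref{eq:mM}, with $1+3\eta\le\kappa$ if $q$ is odd, and put $h_N:=m/M$.

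For odd $q$, raise an alarm at $j/M$ if $\Lambda_j(U)>(1+2\eta)\log m$. For even $q$, raise it if $V^{(3)}$ has increments of opposite signs over $[\frac{j-2}M,\frac{j-1}M]$ and $[\frac{j+1}M,\frac{j+2}M]$. The scan \emph{succeeds} if every alarm is within $h_N$ of a sign change and every sign change is within $h_N$ of an alarm.

Suppose that the points of $S(f)\cup\{0,1\}$ are at least $3h_N$ apart. We claim that the scan fails with probability $O(p(N))$, where
\[
p(N):=\exp\big(-c(\log N)^{1/8}\big).
\]
For odd $q$, use \eqref{eq:transfer} and Lemma \ref{lem:test}. A false alarm has probability $O(Mm^{-1-2\eta})=O(m^{-\eta})$. The grid point nearest to a sign change raises no alarm with probability $O(m^{-c})$. For even $q$, Proposition \ref{prop:cubic} shows that, with probability $1-O(M^3N^{-c})$, the increment of $V^{(3)}$ has the sign of $f$ on every grid cell free of sign changes. This proves the claim.

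\textit{Step 2: successive scans.} Scan all $N_0:=n$ increments. Group the alarms at mutual distance at most $2h_n$ and keep the leftmost alarm of each group. If the scan succeeds and $n$ is large, this gives exactly one estimate of each sign change. We refine each estimate separately.

Put $N_k:=5\lceil h_{N_{k-1}}N_{k-1}\rceil$. Fix $N_*\geq20$ such that $h_N\le1/20$ for all $N\geq N_*$. Then $N_k\le N_{k-1}/2$ whenever $N_{k-1}\geq N_*$. At stage $k\geq1$, take the window formed by five consecutive cells of the grid of mesh $N_k/(5n)$, with the current estimate in the middle cell. Scan the $N_k$ increments in this window and move the estimate to the leftmost alarm. Keep the estimate if there is no alarm or if the window leaves $[0,1]$. Stop as soon as $N_k<N_*$.

If the earlier stages have succeeded, the estimate is within $N_k/(5n)$ of its sign change $\tau$. The window is then one of three deterministic windows, each of which contains $\tau$ in its middle three cells. For large $n$, these lie in $[0,1]$ and contain no other sign change. By scaling, their data have the form \eqref{eq:data} with $N=N_k$ and with a coefficient in a fixed class $\cF_{K'}$. By Step 1 and a union bound, stage $k$ is the first to fail with probability $O(p(N_k))$.

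Given $R\geq N_*$ and $n\ge R$, let $k$ be the first index with $N_k<R$. Some stage before $k$ fails with probability $O(\sum_{l\geq0}p(2^lR))$, which tends to zero as $R\to\infty$. Otherwise the error after stage $k-1$ is at most $R/(5n)$. A later stage $l$ moves the estimate by at most $N_l/n$, so the final error is at most $3R/n$. This proves the claims about $\hat S_n$.

\textit{Step 3: the coefficient.} Let $\hat s$ take the values $\pm1$ and change sign at $\hat S_n$. Its initial value is $1$ for odd $q$, and the sign of $V^{(3)}_{1/M}$ from the first scan for even $q$. Then $d(\hat s,s)=O_\P(n^{-1/2})$. By Theorem \ref{thm:abs}, $\hat f_n:=\hat s\hat\sigma_n$ has the stated rate.

\textit{Step 4: optimality.} Since $\||\hat f|-|f|\|_2\le d(\hat f,f)$, Theorem \ref{thm:abs} shows that $r_n$ is optimal. Next, take $\tau$ and $\tau+\delta/n$ in the right half of one sampling cell near $1/2$. By Lemma \ref{lem:tv}, the coefficients $\sign(\tau-\cdot)$ and $\sign(\tau+\delta/n-\cdot)$ give laws of the data at total variation distance $O(\sqrt\delta)$. For small fixed $\delta$, every estimator therefore misses one of these two sign changes by at least $\delta/(2n)$, or gets their number wrong, with probability at least $1/4$.
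\end{proof}

\begin{thebibliography}{99}
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni, \emph{Searching for a trail of evidence in a maze}, Ann. Statist. 36 (2008).
\bibitem{ALT} A. Ayache, L. Loosveldt and C. A. Tudor, \emph{Modified weighted power variations of the Hermite process and applications to integrated volatility}, arXiv:2601.02025.
\bibitem{AT} A. Ayache and C. A. Tudor, \emph{Asymptotic normality for a modified quadratic variation of the Hermite process}, Bernoulli 30 (2024).
\bibitem{BP} N. Berger and Y. Peres, \emph{Detecting the trail of a random walker in a random scenery}, Electron. J. Probab. 18 (2013), no. 87.
\bibitem{Bib} M. Bibinger, \emph{Cusum tests for changes in the Hurst exponent and volatility of fractional Brownian motion}, arXiv:1904.04556.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc., 1998.
\bibitem{CTV} A. Chronopoulou, C. A. Tudor and F. G. Viens, \emph{Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes}, Commun. Stoch. Anal. 5 (2011).
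\bibitem{CK} P. \v Coupek and P. K\v r\'i\v z, \emph{Inference for SDEs driven by Hermite processes}, arXiv preprint, June 2025.
\bibitem{CKM} P. \v Coupek, P. K\v r\'i\v z and B. Maslowski, \emph{Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes}, Stochastic Process. Appl. 179 (2025).
\bibitem{DMo} B. Davis and I. Monroe, \emph{Randomly started signals with white noise}, Ann. Probab. 12 (1984), 922--925.
\bibitem{DM} R. L. Dobrushin and P. Major, \emph{Non-central limit theorems for non-linear functionals of Gaussian fields}, Z. Wahrsch. Verw. Gebiete 50 (1979).
\bibitem{Fur} H. Furstenberg, \emph{Ergodic fractal measures and dimension conservation}, Ergodic Theory Dynam. Systems 28 (2008).
\bibitem{GNNS} V. Garino, I. Nourdin, D. Nualart and M. Salamat, \emph{Limit theorems for integral functionals of Hermite-driven processes}, Bernoulli 27 (2021).
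\bibitem{Hof} M. Hoffmann, \emph{Minimax estimation of the diffusion coefficient through irregular samplings}, Statist. Probab. Lett. 32 (1997).
\bibitem{Kah} J.-P. Kahane, \emph{Sur le chaos multiplicatif}, Ann. Sci. Math. Qu\'ebec 9 (1985).
\bibitem{LS} A. Laptev and Yu. Safarov, \emph{Szeg\H o type limit theorems}, J. Funct. Anal. 138 (1996).
\bibitem{Mol} E. Moldavskaya, \emph{Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals}, arXiv:2609.13320.
\bibitem{NNT} I. Nourdin, D. Nualart and C. A. Tudor, \emph{Central and non-central limit theorems for weighted power variations of fractional Brownian motion}, Ann. Inst. Henri Poincar\'e Probab. Stat. 46 (2010).
\bibitem{Nua} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
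\bibitem{TV} C. A. Tudor and F. G. Viens, \emph{Variations and estimators for self-similarity parameters via Malliavin calculus}, Ann. Probab. 37 (2009).
\bibitem{Yas} P. A. Yaskov, \emph{On the Davis--Monroe problem}, Russian Math. Surveys 77 (2022), 1155--1157.
\end{thebibliography}

\appendix

\section{Relative entropy of a sign change}\label{app:ent}

Let $\cH$ be the completion of the bounded functions of compact support for the inner product $\langle v,w\rangle:=\E\xi(v)\xi(w)$. Its squared norm $\|v\|^2$ is a constant multiple of $\int|\hat v(\lambda)|^2|\lambda|^{\gamma-1}\d\lambda$. Fix $u_0\in\R$ and call the intervals $[u_0+j,u_0+j+1)$, $j\in\mathbb Z$, \emph{cells}.

\begin{lemma}\label{lem:ent}
The following hold with constants that depend only on $\gamma$.
\begin{enumerate}
\item[(i)] $\|v\sign(\cdot)\|\asymp\|v\|$.
\item[(ii)] $\|v\|\gtrsim\|v\|_2$ if $v$ is a finite linear combination of indicators of cells.
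\item[(iii)] Let $m\geq2$. Consider a family of cells $J\subset[-m,m]$ that includes all cells contained in $\{1\le|u|\le m\}$. The relative entropy $D$ of the law of $(\xi(\one_J\sign(\cdot)))_J$ with respect to the law of $(\xi(\one_J))_J$ equals $\kappa\log m+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: diagonalization.} The space $\cH$ is the orthogonal sum of its even and odd parts $\cH_+$ and $\cH_-$. For $v\in\cH_\pm$, define the profile $p(r):=e^{(1-\gamma/2)r}v(e^r)$. Then $\|v\|^2$ is the quadratic form of $p$ with the convolution kernel
\[
2\,|2\sinh(r/2)|^{-\gamma}\pm2\,(2\cosh(r/2))^{-\gamma}.
\]
Put $\theta:=\pi(H'-1/2)$. In this appendix, $\Gamma$ denotes Euler's function. The Beta integral and the reflection formula give $\|v\|^2=\frac1{2\pi}\int|\hat p|^2\sigma_\pm\d\lambda$, where
\[
\sigma_\pm(\lambda)=\frac{2\,\Gamma(\frac\gamma2+\mathrm i\lambda)\Gamma(\frac\gamma2-\mathrm i\lambda)\cosh\pi\lambda}{\Gamma(\gamma)\sin\theta}\,\big(1\pm\rho(\lambda)\big),\qquad\rho(\lambda):=\frac{\sin\theta}{\cosh\pi\lambda}.
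\]
Multiplication by $\sign(\cdot)$ exchanges $\cH_+$ and $\cH_-$ and preserves the profile. Thus $\|v\sign(\cdot)\|^2=\langle v,Cv\rangle$, where $C$ acts on $\cH_\pm$ by multiplying $\hat p$ by
\[
c_\pm:=\frac{1\mp\rho}{1\pm\rho}.
\]
Since $0<\rho\le\sin\theta<1$, this proves (i). Let $\phi(x):=x-1-\log x$. The substitution $t=\tanh\pi\lambda$ gives
\begin{equation}\label{eq:int}
\frac1{2\pi}\int\big(\phi(c_+)+\phi(c_-)\big)\d\lambda=\frac2\pi\int\frac{\rho^2}{1-\rho^2}\d\lambda=\frac{4\theta\tan\theta}{\pi^2}=2\kappa .
\end{equation}

\textit{Step 2: reduction to a trace.} Let $\Pi$ be the orthogonal projection of $\cH$ onto the span $V$ of the $\one_J$. Let $v_j$ be an orthonormal basis of $V$ with $\Pi Cv_j=\lambda_jv_j$, so that $2D=\sum_j\phi(\lambda_j)$. The spectral measure of $C$ at $v_j$ has mean $\lambda_j$ and variance $\|(1-\Pi)Cv_j\|^2$. As in \cite{LS}, Taylor's formula yields
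\begin{equation}\label{eq:LS}
\big|2D-\tr(\Pi\phi(C)\Pi)\big|\lesssim\|(1-\Pi)(C-1)\Pi\|_{\mathrm{HS}}^2 .
\end{equation}

Fix a parity, and let $\omega$ be $c_\pm-1$ or $\phi(c_\pm)$. In a thin strip around $\R$, the function $\omega$ is holomorphic and $O(e^{-\pi|\lambda|})$. In the same strip, $1/\sigma_\pm$ is holomorphic and of polynomial growth, by Stirling's formula. Let $a,b\in\cH_\pm$ have profiles with Fourier transforms $\omega\cosh\lambda/\sigma_\pm$ and $1/\cosh\lambda$. Shifting the contour shows that both profiles and their first derivatives decay exponentially. Let $a_r,b_r$ be obtained by translating the profiles by $r$. By Plancherel's theorem, the operator with multiplier $\omega$ on $\cH_\pm$, extended by zero on $\cH_\mp$, is
\begin{equation}\label{eq:frame}
\int_\R\langle\,\cdot\,,b_r\rangle\,a_r\d r,\qquad\text{and}\qquad\langle a_r,b_r\rangle=\frac1{2\pi}\int\omega\d\lambda .
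\end{equation}

Put $I:=[0,\log m]$. In Step 3 we show that, for $w\in\{a,b\}$,
\begin{equation}\label{eq:loc}
\|\Pi w_r\|\lesssim e^{-c\dist(r,I)},\qquad\|(1-\Pi)w_r\|\lesssim e^{-c\dist(r,\R\setminus I)}.
\end{equation}
These bounds imply
\[
\int\|(1-\Pi)a_r\|\,\|\Pi b_r\|\d r=O(1),\qquad\int\langle\Pi a_r,\Pi b_r\rangle\d r=\langle a,b\rangle\log m+O(1).
\]
By \eqref{eq:frame}, the first relation with $\omega=c_\pm-1$ bounds the right-hand side of \eqref{eq:LS}. The second, with $\omega=\phi(c_\pm)$, and \eqref{eq:int} show that the trace is $2\kappa\log m+O(1)$. This proves (iii).

\textit{Step 3: proof of (ii) and \eqref{eq:loc}.} For $v$ as in (ii), we have $|\hat v(\lambda)|=|F(\lambda)|\,|2\sin(\lambda/2)/\lambda|$ with a trigonometric polynomial $F$. Hence
\[
\|v\|^2\gtrsim\int_{-\pi}^\pi|F|^2|\lambda|^{\gamma-1}\d\lambda\gtrsim\|v\|_2^2,
\]
which is (ii). Since $\sum_{k\geq1}k^{\gamma-2}<\infty$, periodicity and the Cauchy--Schwarz inequality also give
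\begin{equation}\label{eq:bern}
\big\|v*|\cdot|^{-\gamma}\big\|_\infty\lesssim\int|\hat v||\lambda|^{\gamma-1}\d\lambda\lesssim\int_{-\pi}^\pi|F||\lambda|^{\gamma-1}\d\lambda\lesssim\|v\| .
\end{equation}

Write $w_r=\sum_{j\in\mathbb Z}e^{-c|j-r|}\zeta_j$, where $\zeta_j$ is supported in $\{R\le|u|<eR\}$ with $R=e^j$. By the decay of the profile, $|\zeta_j|\lesssim R^{\gamma/2-1}$ and $|\zeta_j'|\lesssim R^{\gamma/2-2}$ on this set. In particular, $\|\zeta_j\|\lesssim1$. We distinguish three ranges.

If $R\le1$, then \eqref{eq:bern} gives $\|\Pi\zeta_j\|\lesssim\|\zeta_j\|_{L^1}\lesssim R^{\gamma/2}$.

If $R\geq4m$, put $h:=\chi(\cdot/m)\,(\zeta_j*|\cdot|^{-\gamma})$, where $\chi$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $|h|+m|h'|\lesssim R^{-\gamma/2}$, so
\[
\int|\hat h|^2|\lambda|^{1-\gamma}\d\lambda\lesssim m^{\gamma-1}\big(\|h\|_2^2+m^2\|h'\|_2^2\big)\lesssim(m/R)^\gamma .
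\]
Since $\langle v,\zeta_j\rangle=\int vh$ for $v\in V$, we get $\|\Pi\zeta_j\|\lesssim(m/R)^{\gamma/2}$.

If $2\le R\le m/4$, let $\bar\zeta_j\in V$ be obtained by averaging $\zeta_j$ over each cell. The boundedly many cells that contain a jump contribute $O(R^{\gamma-2})$ to $\|\zeta_j-\bar\zeta_j\|_2^2$, and the others contribute $O(R^{\gamma-3})$ in total. By \eqref{eq:schur}, $\|(1-\Pi)\zeta_j\|\lesssim R^{-1/2}$.

Summing over $j$ gives \eqref{eq:loc}.
\end{proof}

\section{A total variation bound}\label{app:tv}

\begin{lemma}\label{lem:tv}
Let $f^0,f^1$ be measurable and bounded by $K$. Suppose that, on the left half of each cell $J_i=[i/n,(i+1)/n)$, either both are at least $1/K$ or both are at most $-1/K$. Then the total variation distance between the laws of $(\int_{J_i}f^0\d Z)_{i<n}$ and $(\int_{J_i}f^1\d Z)_{i<n}$ is $O(\sqrt n\,\|f^1-f^0\|_2)$.
\end{lemma}

\begin{proof}
By scaling, take $J_i=[i,i+1)$. With $\varphi:=f^1-f^0$, we must then prove the bound $O(\|\varphi\|_2)$.

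\textit{Step 1: coordinates that act on one cell.} Fix smooth non-zero functions $h_a\geq0$, $1\le a\le9q$, with disjoint supports in $(0,1/2)$, and put $h_{ia}:=h_a(\cdot-i)$. Let $\eta_{ia}\in L^2(\R)$ satisfy $\int k_u\eta_{ia}\d x=h_{ia}(u)$ for all $u$. It is a multiple of the fractional derivative of $h_{ia}$ of order $(1-\gamma)/2$. Let $G$ be the Gram matrix of the $\eta_{ia}$. For $h=\sum t_{ia}h_{ia}$,
\[
t\cdot Gt=\mathrm{const}\iint|h(u)-h(v)|^2|u-v|^{\gamma-2}\d u\d v\asymp|t|^2,
\]
uniformly in $n$. The upper bound follows by comparison with $\|h\|_2^2+\|h'\|_2^2$. For the lower bound, restrict $u$ and $v$ to the left and right halves of the same cell.

Decompose the white noise as $\dot W=\dot W^\perp+\sum t_{ia}\eta_{ia}$, where $t\sim\mathcal N(0,G^{-1})$ is independent of $W^\perp$. Given $W^\perp$, each $\int\psi\d Z$ is a polynomial in $t$. The shift $t\mapsto t+t'$ transforms it into
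\[
c_{H,q}\sum_{j=0}^q\binom qjI_{q-j}\Big(\int\psi(u)\,h(u)^j\,k_u^{\otimes(q-j)}\d u\Big),\qquad h=\sum t'_{ia}h_{ia}.
\]
Let $\psi$ be supported in $J_i$. Since the supports of the $h_{ia}$ are disjoint, the polynomial is a sum over $a$ of polynomials in the single variables $t_{ia}$. The coefficient of $t_{ia}^q$ is $c_{H,q}\int\psi h_{ia}^q$. By \eqref{eq:schur}, the polynomial and its derivatives in $t$ have $L^p(\Omega)$-norms $O(\|\psi\|_2)$ for every finite $p$.

\textit{Step 2: non-degeneracy.} For $\vartheta\in[0,1]$, put
\[
F_i:=\int_{J_i}(f^0+\vartheta\varphi)\d Z,\qquad R_i:=\int_{J_i}\varphi\d Z .
\]
The derivative $\partial F_i/\partial t_{ia}$ is a polynomial of degree $q-1$ in $t_{ia}$ alone. By the assumption on $f^0$ and $f^1$, its leading coefficient is bounded away from zero. For $q=1$, this gives $|\nabla F_i|\gtrsim1$. For $q\geq2$, factorization shows that the set of $t_{ia}$ where this derivative is at most $\delta$ in absolute value has length $O(\delta^{1/(q-1)})$. The vector $(t_{ia})_a$ has a uniformly bounded density, so $\P(|\nabla F_i|\le\delta)\lesssim\delta^{9q/(q-1)}$. In both cases, $\E|\nabla F_i|^{-8}\lesssim1$.

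\textit{Step 3: integration by parts.} For $\delta>0$, define the vector field
\[
X:=\sum_iX_i,\qquad X_i:=\frac{R_i\,\nabla F_i}{|\nabla F_i|^2+\delta}.
\]
Given $W^\perp$, the field $X_i$ has only the components $(ia)_a$ and depends only on $(t_{ia})_a$. Steps 1 and 2 and H\"older's inequality give $\E(|X_i|^2+|\nabla X_i|^2)\lesssim\int_{J_i}\varphi^2$, uniformly in $\delta$. The Gaussian divergence $\Xi:=X\cdot Gt-\operatorname{div}X$ therefore satisfies
\[
\E\,\Xi^2=\E\big[X\cdot GX+\tr((\nabla X)^2)\big]\lesssim\|\varphi\|_2^2 .
\]
Moreover, $|X\cdot\nabla F_i|\le|R_i|$, and $X\cdot\nabla F_i\to R_i$ as $\delta\to0$. For smooth $\chi:\R^n\to[0,1]$ with bounded derivatives, integration by parts in $t$ gives
\[
\Big|\frac{\mathrm d}{\mathrm d\vartheta}\E\chi(F)\Big|=\Big|\sum_i\E\big[\partial_i\chi(F)R_i\big]\Big|=\lim_{\delta\to0}\big|\E[\chi(F)\,\Xi]\big|\lesssim\|\varphi\|_2 .
\]
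Integrating over $\vartheta$ and taking the supremum over $\chi$ completes the proof.
\end{proof}

\end{document}
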